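# How Many Labels Can One Sketch Guide? The Capacity of AdaptNTK

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaptNTK selects training configurations by repeatedly maximizing a posterior variance computed from a $p$-dimensional Gaussian sketch of neural tangent kernel (NTK) features. Its guarantee requires $p$ to exceed the ridge effective dimension, yet its experiments acquire many more than $p$ labels. Here, we ask how long one sketch can keep choosing useful labels. We study the unmodified greedy rule for isotropic kernels on the sphere $\mathbb S^D$ and judge its choices by the unsketched uncertainty. For the ReLU NTK, the run becomes as informative as $p^{3/2-1/(4D+2)}$ optimally placed labels. It then stalls: the entire infinite run is worth at most $p^{3/2+1/(4D+2)}$ labels. Once an initial segment is discarded, the first exponent is exact. These bounds hold with high probability, up to logarithmic factors, and need no assumption on score gaps. Thus, for large $D$, the sketch dimension needed to obtain the value of $m$ labels is close to $m^{2/3}$.

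## 1 Introduction

Active learning for neural-network potentials seeks configurations whose reference labels are worth their cost. Gaussian-process variance is a convenient criterion because it can be updated after a selection without knowing the label. AdaptNTK (Ananth and Yue, 2026) applies this criterion to tangent features, which it compresses with a fixed Gaussian sketch.

The usual justification for sketching is that it preserves every score. This requires a sketch dimension above the ridge effective dimension, which at small regularization approaches the number of distinct labels. Ananth and Yue nevertheless find that $p=128$ performs as well as $p=2048$ at a budget of 1,000 labels.

After $p$ generic selections, the labeled features span the whole sketch space. It is then unclear whether further selections respond to gaps in the data or to accidents of the sketch. We show that the gaps determine the design down to a resolution much finer than that of $p$ points, and that the accidents take over below it. Our contributions are:

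- We prove that sketched greedy acquisition keeps reducing the full-space uncertainty for a superlinear number of steps.
- We prove that it stalls, and determine the exact exponent of its limiting resolution.
- We control all designs simultaneously, which accounts for the dependence of the selections on the sketch.

## 2 Related Work

Sketched gradient features were combined with greedy determinant maximization by Holzmüller et al. (2023). Guarantees for such compression require at least as many features as the effective dimension $d_\lambda$ (Avron et al., 2017; Ananth and Yue, 2026). Hu et al. (2026) show that order $d_\lambda/\epsilon^2$ Gaussian rows are necessary, in the worst case, to preserve regularized scores. Below this threshold, sketching a fixed matrix asymptotically increases its ridge parameter (LeJeune et al., 2024). These results concern scores for data chosen independently of the sketch. We study the data that the sketch chooses, and obtain guarantees with polynomially fewer features than useful labels.

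Sketched column pivoting raises a similar issue. Its analysis uses more sketch rows than pivots per block (Xiao et al., 2017) and treats the sketch updates as independent of the pivots, as Duersch and Gu (2020) point out. The recent analysis of Divan and Gilles (2026) explicitly leaves out small recycled sketches.

The acquisition rule is a regularized form of Wynn's (1970) algorithm for D-optimal design. Some optimal design has between $p$ and $p(p+1)/2$ support points (John, 1948; Kiefer and Wolfowitz, 1960). This suggests eventual stalling, but gives neither an exponent nor the distribution of the points. We use the classical equivalence theorem, whose slack has also been used to exclude support points (Harman and Pronzato, 2007). Lemma 4.3 has the familiar rate of Frank–Wolfe methods with step $1/t$ (Freund and Grigas, 2016). Proposition B.1 follows the basic-inequality method from least-squares theory (van de Geer, 2000).

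## 3 Background

Constants in $\lesssim$, $\asymp$, $c$ and $C$ depend only on $D$ and the kernel. We write $f\prec g$ for $f\le(\log p)^Cg$ and assume that $p$ is sufficiently large.

### 3.1 Kernels and uncertainty

The pool is $\mathbb S^D$, $D\ge1$, with geodesic distance $d$ and uniform probability measure $\sigma$. Let $\psi_1=1,\psi_2,\ldots$ be orthonormal spherical harmonics ordered by degree. We consider kernels with features

$$
\phi(x)=\big(\sqrt{\kappa_j}\,\psi_j(x)\big)_{j\ge1},\qquad \kappa_j\asymp j^{-1-a},\qquad 0<a<2/D,
$$

where $\kappa_j$ depends only on the degree. The infinite-width NTK of a fully connected ReLU network with at least three layers has $a=1/D$ (Bietti and Bach, 2021; Chen and Xu, 2021).

For a finite or infinite sequence $\mathcal A=(x_i)$, define

$$
U_{\mathcal A}(x)=\inf_c\Big\{\Big|\phi(x)-\sum_i c_i\phi(x_i)\Big|^2+\lambda|c|^2\Big\},
$$

with the infimum over finitely supported $c$. For finite $\mathcal A$, this is the full-space AdaptNTK uncertainty. It satisfies

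$$
d(x,\mathcal A)^{aD}\lesssim U_{\mathcal A}(x)\lesssim d(x,\mathcal A)^{aD}+\lambda. \tag{1}
$$

The upper bound follows from $|\phi(x)-\phi(y)|^2\lesssim\sum_j\kappa_j\min\{1,j^{2/D}d(x,y)^2\}\lesssim d(x,y)^{aD}$. For the lower bound, test against a smooth bump of height one and radius $\rho\asymp d(x,\mathcal A)$. The kernel's function space is the Sobolev space $H^{D(1+a)/2}$, in which this bump has squared norm $O(\rho^{-aD})$.

We measure a sequence by its **effective label count**

$$
\mathcal N(\mathcal A)=\Big(\int U_{\mathcal A}\,d\sigma\Big)^{-1/a}.
$$

By (1), any $m$ points have $\mathcal N\lesssim m$. Evenly spaced points attain this order when $\lambda\le m^{-a}$.

### 3.2 Sketched acquisition

Let $S$ have $p$ rows and independent $N(0,1/p)$ entries, and put $X(x)=S\phi(x)$. This continuous Gaussian field has the same law for every feature representation of the kernel. AdaptNTK selects

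$$
x_{t+1}\in\arg\max_x X(x)^\top W_t^{-1}X(x),\qquad W_t=\lambda I+\sum_{s\le t}X(x_s)X(x_s)^\top. \tag{2}
$$

The run starts with no labels, and ties are broken arbitrarily.

## 4 Methods

### 4.1 Motivation and theoretical analysis

We first whiten the sketch with respect to the uniform design. For a signed measure $\xi$, set

$$
F=\int XX^\top d\sigma,\qquad Y=F^{-1/2}X,\qquad \ell=|Y|^2,\qquad M(\xi)=\int YY^\top d\xi.
$$

Let $\mathcal E(H)=\operatorname{tr}H-p-\log\det H\ge0$. Every probability measure $w$ satisfies

$$
\log\det M(w)=\int(\ell-p)\,dw-\mathcal E(M(w)). \tag{3}
$$

The first term rewards configurations that the sketch happens to magnify. The second penalizes uneven coverage.

A heuristic comparison identifies the relevant scale. Divide the sphere into $pr$ cells and concentrate the design on the best part of each. The first term gains about $\sqrt p\,r^{-a/2}$, while the second costs about $p\,r^{-1-a}$. They balance at

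$$
r_*=p^{1/(2+a)},\qquad N=pr_*=p^{1+1/(2+a)}.
$$

**Theorem 4.1 (Capacity of a Gaussian sketch).** *Let $e^{-p}\le\lambda\le N^{-a}$. With probability at least $1-1/p$, every sequence generated by (2) has the following properties.*

1. *For every $B\ge p\log^2p$,*
$$\mathcal N(x_1,\ldots,x_B)\succ\min\big\{B(p/B)^{a/(1+a)},\,N\big\}.$$
*In particular, $p^3/N$ selections achieve $\mathcal N\succ N$.*
2. *The entire run satisfies $\mathcal N(x_1,x_2,\ldots)\prec p^3/N$.*
3. *For every $T\ge p^4$,*
$$N\prec\mathcal N(x_{T+1},x_{T+2},\ldots)\prec N.$$

Part 1 shows that acquisition remains useful long after the sketch is saturated. Part 2 gives an uncertainty floor that no labeling budget can remove. Part 3 identifies the resolution at which the algorithm settles.

**Corollary 4.2 (Sketch size for the ReLU NTK).** *For $a=1/D$, under the same conditions,*

$$
p^{\frac32-\frac1{4D+2}}\prec\mathcal N(x_1,x_2,\ldots)\prec p^{\frac32+\frac1{4D+2}}.
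$$

*Up to logarithmic factors, effective label count $m$ is attained with $p=m^{(2D+1)/(3D+1)}$ and $m^{1+1/(3D+1)}$ selections. Attaining it with any budget requires $p\succ m^{(2D+1)/(3D+2)}$.*

The corollary follows by substitution. Both sketch-size exponents tend to $2/3$ as $D$ grows. The theorem is proved in Appendices A and B.

### 4.2 Sequential acquisition as determinant ascent

We next connect the rank-one updates to (3). Let $w^*$ maximize $\det M(w)$ over probability measures, and define

$$
A=M(w^*)^{-1},\qquad u(x)=p-Y(x)^\top AY(x).
$$

The equivalence theorem of Kiefer and Wolfowitz (1960) states that $\min_xu(x)=0$. Integrating $u$ gives $\operatorname{tr}A\le p$, and comparison with $\sigma$ gives $\det A\le1$. Let $w_t$ be the empirical measure of $x_1,\ldots,x_t$, and put

$$
H_t=t^{-1}F^{-1/2}W_tF^{-1/2}=M(w_t)+(\lambda/t)F^{-1}.
$$

**Lemma 4.3 (Cumulative slack).** *Let $\lambda$ be as in Theorem 4.1, and suppose that $F\succeq cp^{-1-a}I$ and $\max|X|\lesssim1$. For $t\ge p\log^2p$,*

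$$
\log\det H_t\ge-\frac{Cp^2\log t}{t},\qquad \max_xY(x)^\top H_t^{-1}Y(x)\lesssim p, \tag{4}
$$

$$
\sum_{s\le t}u(x_s)+t\,\mathcal E(A^{1/2}H_tA^{1/2})\lesssim p^2\log t. \tag{5}
$$

*Proof.* Write $W_*=\int XX^\top dw^*$, $z_t=(\det W_t/\det W_*)^{1/p}$ and $\Lambda_t=\max X^\top W_t^{-1}X$. The determinant lemma and the arithmetic–geometric mean inequality give

$$
z_{t+1}=z_t(1+\Lambda_t)^{1/p},\qquad \Lambda_t\ge\operatorname{tr}(W_t^{-1}W_*)\ge p/z_t.
$$

Thus $\log(p/z_{t+1})\le(1-1/p)\log(p/z_t)$. Since $z_0\ge e^{-p}$, we reach $z_t\ge p/2$ in $O(p\log p)$ steps. Also $z_{t+1}-z_t\ge z_t/(z_t+p)$. Subsequent increments are therefore at least $1/3$, and after $s$ further steps they are at least $1-p/(p+s/3)$. Summation gives $z_t\ge t-Cp\log t$. As $\det(AH_t)=(z_t/t)^p$, the first bound in (4) follows.

Next,

$$
t\operatorname{tr}(AH_t)=tp-\sum_{s\le t}u(x_s)+\lambda\operatorname{tr}(AF^{-1}),
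$$

and the last term is $O(p^2)$. This proves (5) and shows that $z_t\le t+Cp$. Finally, $\Lambda_t$ is nonincreasing, so $(1+\Lambda_t)^{t/2}\le(z_t/z_{\lfloor t/2\rfloor})^p\le C^p$. Hence $t\Lambda_t\lesssim p$. ∎

Appendix B shows that (4) forces good coverage. It also finds a substantial region on which $u\succ r_*$. By (5), the algorithm can seldom visit that region.

## 5 Implications for the Sketch Ablation

Ananth and Yue relate their plateau in $p$ to a condition under which sketched and full-space rules choose identical batches. Theorem 4.1 supplies another mechanism: a small sketch can produce a useful design without preserving the scores. Their smallest sketch has $128^{3/2}\approx1{,}448$, which exceeds their budget. This comparison is only suggestive, because it ignores constants and logarithms. A direct test would freeze the features and track the full-space uncertainty for budgets well beyond $p^{3/2}$.

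## 6 Limitations

First, the exponent is exact only after an initial segment is discarded. For the whole run we prove the bracket $[N,p^3/N]$ and do not close it. Second, we use a continuous, rotation-invariant pool in fixed dimension, with small regularization and repeated selections allowed. Third, our features remain fixed, whereas the molecular experiments retrain between batches. Finally, the results concern posterior uncertainty rather than force errors, and we report no experiments.

## 7 Conclusion

A Gaussian sketch can guide polynomially more useful selections than it has coordinates. Its limit is reached when random variation in the scores outweighs the penalty for uneven coverage. For eigenvalue decay $j^{-1-a}$, the limiting design is worth $p^{1+1/(2+a)}$ optimally placed labels, up to logarithms. For the ReLU NTK, this exponent rises from $4/3$ on a circle toward $3/2$ in high dimension.

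# Supplementary Information

Appendix A establishes estimates for the sketch. Appendix B uses them to prove Theorem 4.1. "With high probability" (w.h.p.) means with probability $1-O(p^{-2})$. Matrix norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Function norms $\|\cdot\|_q$ refer to $\sigma$, and $\|\cdot\|_{L^q}$ refers to the random sketch.

## A Estimates for the sketch

### A.1 Harmonic analysis

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Let $\mathsf K_n$ multiply harmonics of degree $l$ by $\chi(l/n)$, and put $\mathsf H_n=I-\mathsf K_n$. For every $k$, the kernel of $\mathsf K_n$ satisfies

$$
|K_n(x,y)|+n^{-1}|\nabla_xK_n(x,y)|\le C_kn^D(1+nd(x,y))^{-k} \tag{6}
$$

(Dai and Xu, 2013, Section 2.6; for $D=1$, use Poisson summation).

Let $\mathcal Q_n$ be the Voronoi partition of a maximal $1/n$-separated set. Each cell lies between concentric balls of radii $1/(2n)$ and $1/n$. Define

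$$
\hat\xi_j=\int\psi_j\,d\xi,\qquad \|\xi\|_{(n)}^2=\sum_{Q\in\mathcal Q_n}|\xi|(Q)^2.
$$

Call $\xi$ *$n$-flat* if $|\xi|(Q)\lesssim n^{-D}$ for every cell. We use the following facts, where $n'\ge n$.

- **(H1)** $\|\xi\|_{(n')}\lesssim\|\xi\|_{(n)}$ and $\|\mathsf K_n\xi\|_2^2\lesssim n^D\|\xi\|_{(n)}^2$.
- **(H2)** An $n'$-flat measure is $n$-flat. If $\xi$ is $n$-flat, then so is $\mathsf K_{n'}\xi$, and $\int f^2d|\xi|\lesssim(n'/n)^D\|f\|_2^2$ for polynomials $f$ of degree at most $n'$.
- **(H3)** If $\xi\ge0$, then $n^D\|\xi\|_{(n)}^2\lesssim\|\mathsf K_n\xi\|_2^2$.

The first two follow from bounded overlap and summation of (6) over cells. For the polynomial bound, apply Cauchy–Schwarz to $f=\mathsf K_{n'}f$. For (H3), square the reproducing kernel of the polynomials of degree at most $n/2$, and normalize its integral to one. The result is nonnegative, has degree at most $n$, and is $\gtrsim n^D$ within distance $c/n$ by Bernstein's inequality. Its convolution with $\xi$ therefore has squared norm between $cn^D\|\xi\|_{(n)}^2$ and $\|\mathsf K_n\xi\|_2^2$.

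Let $l_0$ be the largest degree for which the number $p_0$ of harmonics of degree at most $l_0$ is at most $p/2$. Then $p_0\asymp p$. Subscripts $0$ and $1$ on features and their matrices denote these coordinates and the remaining ones. Put $\theta=p^{-1-a}$ and

$$
\gamma_j=\begin{cases}1,&j\le p_0,\\ \kappa_j/\theta,&j>p_0,\end{cases}\qquad \Gamma=\operatorname{diag}(\gamma_j),\qquad \varphi=(\sqrt{\gamma_j}\psi_j)_j.
$$

Thus $\gamma_j\asymp\min\{1,(p/j)^{1+a}\}$. By the addition theorem, $|\varphi_0|^2$ and $|\varphi_1|^2$ are constants of order $p$. Define

$$
\Delta(\xi)=\int\varphi\varphi^\top d\xi,\qquad [\xi]^2=p\sum_j\gamma_j\hat\xi_j^2.
$$

Whenever a scale $n$ is given, we write $r=n^D/p$, and $\varphi_>$ denotes the part of $\varphi$ of degree above $n/2$.

**Lemma A.1.** *For every signed measure $\xi$ and every $r\ge1$:*

- *(a) $\|\Delta(\xi)\|_F\asymp\|\Delta_{11}(\xi)\|_F\asymp[\xi]$.*
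- *(b) $[\mathsf H_n\xi]\lesssim pr^{-a/2}\|\xi\|_{(n)}$.*
- *(c) If $\xi$ is $n$-flat, then*
$$\|\Delta(|\xi|)\|\lesssim1,\qquad \Big\|\int\varphi_>\varphi_>^\top d|\xi|\Big\|\lesssim r^{-1-a},\qquad \|\Delta(\mathsf H_n\xi)\|\lesssim r^{-(1+a)/2}.$$

*Proof.* (a) Rotation invariance gives $\|\Delta(\xi)\|_F^2=\sum_jc_j\hat\xi_j^2$, where

$$
c_j=\sum_{i,i'}\gamma_i\gamma_{i'}\langle\psi_i\psi_j,\psi_{i'}\rangle^2.
$$

A term vanishes unless the three degrees satisfy the triangle inequality. If $I$ is a union of complete degrees, the addition theorem gives

$$
\sum_{i\in I}\gamma_i\sum_{i'}\langle\psi_i\psi_j,\psi_{i'}\rangle^2=\sum_{i\in I}\gamma_i.
$$

In every nonzero term, one of $i,i'$ has degree at least $\frac12\deg\psi_j$. Hence $c_j\lesssim p\gamma_j$. For the reverse bound, restrict $i$ to degrees in $(l_0,2l_0]$ if $\deg\psi_j\ge4l_0$, and to $(5l_0,6l_0]$ otherwise. Every remaining term has $i,i'>p_0$ and $\gamma_{i'}\asymp\gamma_j$. This proves the lower bound for $\Delta_{11}$ as well.

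(b) By (H1), degrees in $(2^kn,2^{k+1}n]$ contribute $O(p^2r^{-a}2^{-kaD}\|\xi\|_{(n)}^2)$ to $[\mathsf H_n\xi]^2$. Sum over $k\ge0$.

(c) By (H2), on a dyadic block of degrees of order $2^kn$, the map $v\mapsto v^\top\varphi$ has norm $O(r^{-(1+a)/2}2^{-kaD/2})$ into $L^2(|\xi|)$. On degrees at most $n$ its norm is $O(1)$. Summation proves the first two bounds. The measure $\mathsf H_n\xi$ is $n$-flat and annihilates products of two harmonics of degree at most $n/2$. The third bound follows by Cauchy–Schwarz. ∎

### A.2 Uniform control of designs

Let $G$ have at most $p$ rows with independent $N(0,1/p)$ entries. For a fixed matrix $H$ and $q\ge1$, the standard Gaussian norm and concentration bounds give

$$
\begin{aligned}
\big\|\|GH\|_F\big\|_{L^q}&\lesssim\|H\|_F+\sqrt{q/p}\,\|H\|,\\
\big\|\|GH\|\big\|_{L^q}&\lesssim p^{-1/2}\|H\|_F+(1+\sqrt{q/p})\|H\|.
\end{aligned} \tag{7}
$$

If one side of $G$ is $p$ and the two sides differ by a factor of at least two, then $\|G^+\|$ has $L^q$ norm $O(1)$ for $q\le cp$. See Halko et al. (2011, Section 10) for these facts. Consequently,

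$$
\|S_0^+\|,\qquad \|S_1\Gamma_1^{1/2}\|,\qquad \|(S_1\Gamma_1S_1^\top)^{-1}\| \tag{8}
$$

are $O(1)$ both w.h.p. and in $L^q$ for $q=O(\log p)$. For the last quantity, retain only the first $2p$ columns of $S_1$. In particular, $F\succeq c\theta I$ w.h.p.

Put $\widehat S=I\oplus S_1$ and $Z=\widehat S\varphi$. Let $\Pi$ project onto the orthogonal complement of the range of $S_0$, and let $\Sigma=\operatorname{diag}(\kappa_j)$. Then

$$
Y=JZ,\qquad \Pi S_1\varphi_1=J'Y, \tag{9}
$$

where $J=F^{-1/2}[S_0\Sigma_0^{1/2},\sqrt\theta I]$ and $J'=\theta^{-1/2}\Pi F^{1/2}$. By (8), both matrices have norm $O(1)$ w.h.p.

If $\xi$ has total mass zero, then $\Delta=\Delta(\xi)$ has $\operatorname{tr}\Delta_{11}=0$. For $1\le q\le p^2$, this implies

$$
\big\|\|\widehat S\Delta\widehat S^\top\|_F+\|\widehat S\Delta\|_F\big\|_{L^q}\lesssim\|\Delta\|_F+(q/p)\|\Delta\|. \tag{10}
$$

Only the centered block $S_1\Delta_{11}S_1^\top$ is not covered directly by (7). Subtracting an independent copy can only increase its moments. The difference has the law of $G\Delta_{11}G'^\top+G'\Delta_{11}G^\top$ for independent $G,G'$, to which we apply (7) twice.

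By Kolmogorov's criterion, the fields below are w.h.p. Hölder continuous with a fixed exponent and constant $p^{O(1)}$. We may therefore restrict points to a net of size $p^{O(1)}$, at a negligible additive cost $p^{-10}$. In particular, (7) and a union bound give, w.h.p.,

$$
\max|X|\lesssim1,\qquad |Y(x)-Y(y)|^2\lesssim p^{1+a}d(x,y)^{aD}+1. \tag{11}
$$

Thus the hypotheses of Lemma 4.3 hold w.h.p. Let $n_0=\lceil p^{1/D}\rceil$.

**Lemma A.2.** *W.h.p., uniformly over $1\le r\le\sqrt p$ and signed measures $\xi$:*

- *(a) If $\xi$ is $n$-flat, then $\|M(\xi)\|\prec1$ and $\|M(\mathsf H_n\xi)\|\prec r^{-a/2}$.*
- *(b) $\|M(\mathsf H_n\xi)\|_F\prec pr^{-a/2}\|\xi\|_{(n)}$.*
- *(c) If $\xi$ is $n_0$-flat, then $[\mathsf K_n\xi]^2\prec\|M(\mathsf K_n\xi)\|_F^2+r$.*

*Proof.* (a) Up to a constant, every positive $n$-flat measure is dominated by an average of measures $\mu=n^{-D}\sum_Q\delta_{x_Q}$ with $x_Q\in Q$. On the net there are $\exp(O(pr\log p))$ of these. Apply (7) with $q=Cpr\log p$ to $H=(\int\varphi_>\varphi_>^\top d\mu)^{1/2}$. Since $\|H\|_F^2\lesssim pr^{-a}$ and $\|H\|^2\lesssim r^{-1-a}$, we obtain

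$$
\Big\|\int(\widehat S\varphi_>)(\widehat S\varphi_>)^\top d\mu\Big\|\prec r^{-a}.
$$

The same argument for the full feature vector at scale $n_0$ gives $\|\int ZZ^\top d\mu\|\prec1$ for all positive $n_0$-flat $\mu$. Conclude by (9) and Cauchy–Schwarz, as in Lemma A.1(c).

(b) First take $\xi=n^{-D}\sum\pm\delta_{x_Q}$, with one net point in each of $s$ distinct cells. There are $p^{O(s)}$ choices. Use (10) with $q=Cs\log p$, together with Lemma A.1. Simultaneously for all choices,

$$
\|M(\mathsf H_n\xi)\|_F\prec\sqrt s\,r^{-1-a/2}+\frac sp\,r^{-(1+a)/2}\lesssim\sqrt s\,r^{-1-a/2},
$$

because $sr\lesssim pr^2\le p^2$. This is the claim for these measures.

For general $\xi$, order the cells by decreasing $|\xi|(Q)$. Cells with ranks in $[2^k,2^{k+1})$ have mass at most $2^{-k/2}\|\xi\|_{(n)}$. The restriction to them is thus $n^D2^{-k/2}\|\xi\|_{(n)}$ times an average of the preceding measures with $s\le2^k$. Sum over the $O(\log p)$ groups.

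(c) By (H2), it suffices to treat $n_0$-flat measures $\nu$ with polynomial density of degree at most $2n$. They form a ball in a normed space of dimension $O(pr)$. Take a $p^{-2}$-net, of size $\exp(O(pr\log p))$. Moving to the net changes $[\nu]$ and $\|M(\nu)\|_F$ by $o(1)$.

Condition on $S_0$. In a basis of the range of $\Pi$, the matrix $\Pi S_1$ contains independent Gaussian blocks $G,G'$ with $\lfloor p/4\rfloor$ rows each. By (9),

$$
\|M(\nu)\|_F\gtrsim\|G\Delta_{11}(\nu)G'^\top\|_F.
$$

The lower tail for weighted chi-squares (Laurent and Massart, 2000, Lemma 1) gives

$$
\Pr\{\|GH\|_F<c\|H\|_F\}\le\exp(-cp\|H\|_F^2/\|H\|^2).
$$

Apply this first to $G'$ and then conditionally to $G$. Here $\|\Delta_{11}(\nu)\|\lesssim1$, and $\|\Delta_{11}(\nu)G'^\top\|\prec1$ on the event in (a). On that event, $\|M(\nu)\|_F\gtrsim[\nu]$ fails with probability at most $2\exp(-p[\nu]^2/\log^Cp)$. A union bound covers all net points with $[\nu]^2\ge r\log^{C'}p$. The others satisfy the claim trivially. ∎

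### A.3 Random variation of the scores

Write $\eta_n=\sqrt p\,r^{-a/2}$.

**Lemma A.3.** *W.h.p., uniformly over $1\le r\le\sqrt p$,*

$$
\|\ell-p\|_\infty\prec\sqrt p,\qquad \|\mathsf H_n\ell\|_\infty\prec\eta_n,\qquad |\hat\ell_j|\prec\sqrt{\gamma_j}\quad(2\le j\le p^2).
$$

*If also $r\ge\log p$, then $\|\mathsf H_n\ell\|_1\gtrsim\eta_n$.*

*Proof.* We use the Gaussian moment inequality (Pisier, 1986)

$$
\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt{q/p}\,\big\|\|\nabla_Sf\|_F\big\|_{L^q},\qquad q\ge2. \tag{12}
$$

To apply it with infinitely many columns, truncate the kernel at a high degree and pass to the limit. All bounds below are uniform in that truncation.

Differentiation gives

$$
\nabla_S\ell=2F^{-1}X\zeta^\top,\qquad \zeta=\phi-\Sigma S^\top F^{-1}X.
$$

Put $J_1=\sqrt\theta F^{-1/2}J$. Then $F^{-1}X=\theta^{-1/2}J_1Z$ and $\zeta_1=\sqrt\theta(\varphi_1-\Gamma_1S_1^\top J_1Z)$. Since $S\zeta=0$, we also have $\zeta_0=-S_0^+S_1\zeta_1$. As $S_1\varphi_1$ is a block of $Z$, it follows that

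$$
\zeta=\sqrt\theta\,\big((0,\varphi_1)+J_2Z\big).
$$

The matrices $J_1,J_2$ do not depend on $x$, and their norms are bounded by fixed polynomials in the quantities (8). Therefore

$$
\Big\|\nabla_S\int\ell\,d\xi\Big\|_F\le2\|J_1\|\big(\|\widehat S\Delta(\xi)\|_F+\|J_2\|\,\|\widehat S\Delta(\xi)\widehat S^\top\|_F\big).
$$

Rotation invariance and $\int\ell\,d\sigma=p$ give $\mathbb E\ell(x)=p$. For fixed $\xi$ of mass zero and $2\le q=O(\log p)$, (10) and (12) now yield

$$
\Big\|\int\ell\,d\xi\Big\|_{L^q}\lesssim\sqrt{q/p}\,[\xi]. \tag{13}
$$

The upper bounds follow by taking $\xi=\delta_x-\sigma$, $\mathsf H_n\delta_x$ and $\psi_j\sigma$, with union bounds.

For the lower bound, write $Y=\sum_jy_j\psi_j$, where $y_j=\sqrt{\kappa_j}F^{-1/2}Se_j$ and $\sum_jy_jy_j^\top=I$. Let $\mathcal I$ index the degrees at most $n$, and $\mathcal J$ the degrees in $(3n,4n]$. For $i\in\mathcal I$ and $j\in\mathcal J$, the operator $\mathsf H_n$ fixes $\psi_i\psi_j$.

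Independent sign changes of the columns of $S$ preserve $F$. Bessel's inequality in these signs gives

$$
\mathbb E\|\mathsf H_n\ell\|_2^2\ge4\sum_{i\in\mathcal I,\,j\in\mathcal J}\mathbb E\langle y_i,y_j\rangle^2\int\psi_i^2\psi_j^2\,d\sigma=4\,\mathbb E\sum_{i\in\mathcal I,\,j\in\mathcal J}\langle y_i,y_j\rangle^2.
$$

The equality uses exchangeability of columns within each degree and the addition theorem. By (7) and (8), w.h.p. $\|\sum_{i\notin\mathcal I}y_iy_i^\top\|\lesssim r^{-a}$, so $\sum_{i\in\mathcal I}y_iy_i^\top\succeq I/2$. By (9), w.h.p.

$$
\sum_{j\in\mathcal J}|y_j|^2\gtrsim\sum_{j\in\mathcal J}\gamma_j|\Pi Se_j|^2\gtrsim pr^{-a}.
$$

Thus $\mathbb E\|\mathsf H_n\ell\|_2^2\gtrsim\eta_n^2$. Since (13) gives $\mathbb E\|\mathsf H_n\ell\|_4^4\lesssim\eta_n^4$, Hölder's inequality yields $\mathbb E\|\mathsf H_n\ell\|_1\gtrsim\eta_n$.

Finally, the coordinates of $Y$ are orthonormal in $L^2(\sigma)$. For bounded $v$, this gives

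$$
\Big\|\nabla_S\int\ell v\,d\sigma\Big\|_F\le2\|F^{-1/2}\|\,\|v\|_\infty\Big(\int|\zeta|^2d\sigma\Big)^{1/2}.
$$

Because $\mathsf H_n$ is bounded on $L^\infty$, the gradient of $\|\mathsf H_n\ell\|_1$ has $L^q$ norm $O(\sqrt p)$. By (12), this quantity is w.h.p. within $O(\sqrt{\log p})$ of its mean. That deviation is negligible, since $\eta_n\ge p^{1/2-a/4}$ and $a<2$. ∎

## B Proof of the capacity result

We work on the events of Appendix A. Their logarithmic factors are uniform in $n$. We may therefore choose $r\asymp r_*\log^Kp$ with $K$ large enough to absorb those factors, since such scales remain below $\sqrt p$.

We also use the following consequence of the scalar function $h-1-\log h$. Splitting the spectrum of $H\succ0$ at $2$ gives

$$
H-I=E_1+E_2,\qquad \|E_1\|\le1,\qquad \|E_1\|_F^2+\|E_2\|_*\lesssim\mathcal E(H). \tag{14}
$$

### B.1 Large determinants force coverage

Let $n_*=\lceil N^{1/D}\rceil$.

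**Proposition B.1.** *Let $w$ be any probability measure and $R\succeq0$. Suppose that $H=M(w)+R$ satisfies $\log\det H\ge-b$ and $\operatorname{tr}R\le b$. Then $\log\det H\prec b+r_*$. Moreover, there is a measure $0\le w'\le w$ such that*

$$
\|\mathsf K_kw'-1\|_2^2\prec\max\{1,k^D/p\}^{1+a}\,\frac{b+r_*}{p}\qquad(k\le n_*). \tag{15}
$$

*Proof.* Abbreviate $\mathcal E=\mathcal E(H)$.

**Removing heavy cells.** Take a partition at a sufficiently large constant multiple of $n_0$. By (11) and Lemma A.3, $|Y(x)-Y(y)|^2\le p/4$ within each cell, and $3p/4\le\ell\le2p$ everywhere. Call a cell heavy if $w(Q)>4/p$. If the heavy cells have total mass $h$, there are at most $ph/4$ of them.

Choose one vector $Y(x_Q)$ from each heavy cell, and let $P$ project onto their span. Then $\operatorname{tr}(PH)\ge ph/2$. Since $z-1-\log z\ge z/2-\log2$,

$$
\mathcal E\ge\tfrac12\operatorname{tr}(PH)-\operatorname{rank}(P)\log2\gtrsim ph.
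$$

Let $w'$ be the restriction of $w$ to the other cells, and put $\xi=w'-\sigma$. This measure is $n_0$-flat, so $\|M(\xi)\|\prec1$. By (14), $M(\xi)-E_1$ has nuclear norm $O(\mathcal E+b)$ and operator norm $\prec1$. Hence

$$
\|M(\xi)\|_F^2\prec\mathcal E+b.
$$

**Bounding the discrepancy.** Take $n\ge2n_*$ with $r\asymp r_*\log^Kp$, and put $\beta=[\mathsf K_n\xi]$. By (H1), (H3) and $p=r_*^{2+a}$,

$$
\|w'\|_{(n)}^2\lesssim N^{-1}\|\mathsf K_{n_*}w'\|_2^2\lesssim N^{-1}(1+\beta^2/r_*).
$$

Since $\mathsf K_n\xi=\xi-\mathsf H_nw'$, Lemma A.2(b,c) gives

$$
\beta^2\prec\mathcal E+b+r+(r_*/r)^a(r_*+\beta^2).
$$

Choose $K$ large enough to absorb the last term in $\beta^2$. Then

$$
\beta^2\prec\mathcal E+b+r_*. \tag{16}
$$

**Comparing gain and penalty.** Lemma A.3 and Cauchy–Schwarz over the $O(pr)$ coefficients of $\mathsf K_n\xi$ give

$$
\Big|\int(\ell-p)\,d\xi\Big|\prec\eta_n+\sqrt r\,\beta\prec r_*+\sqrt{r_*}\,\beta.
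$$

The heavy cells contribute $\prec\sqrt p\,h\lesssim\mathcal E/\sqrt p$ to $\int(\ell-p)\,dw$. Therefore

$$
\mathcal E+\log\det H=\operatorname{tr}H-p\le b+(\log p)^C\Big(\frac{\mathcal E}{\sqrt p}+r_*+\sqrt{r_*(\mathcal E+b+r_*)}\Big).
$$

Young's inequality gives $\mathcal E/2+\log\det H\prec b+r_*$. As $\mathcal E\ge0$ and $\log\det H\ge-b$, both $\mathcal E$ and $\log\det H$ are $\prec b+r_*$. Substitution in (16) proves (15). ∎

The discrepancy bound controls most of the sphere. The next lemma excludes a single large hole.

**Lemma B.2.** *W.h.p., the following holds for every probability measure $w$ and $0\le\tau\le\theta$. If $\max_xY^\top(M(w)+\tau F^{-1})^{-1}Y\lesssim p$, then $\max_xd(x,\operatorname{supp}w)\prec p^{-1/D}$.*

*Proof.* Let $\rho^{aD}=p^{-a}\log^2p$, and take $x_0$ in a $\rho$-net. There is a bump $f=\mathbf f^\top\phi$ supported in the ball of radius $\rho$ about $x_0$, with $|\mathbf f|=1$ and $f(x_0)^2\gtrsim p\theta\log^2p$. Set

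$$
v=(S_0^+)^\top\mathbf f_0+\frac{p}{p-p_0}\Pi S_1\mathbf f_1.
$$

Conditionally on $S_0$, the variable $v^\top X(x)$ has mean $f(x)$. Its error is the sum of a Gaussian variable and a centered Gaussian inner product, each of scale $O(|\phi_1|/\sqrt p)=O(\sqrt\theta)$. Bernstein's inequality and a union bound give, w.h.p. for all $x_0$,

$$
|v|\lesssim1,\qquad \|v^\top X-f\|_\infty^2\lesssim\theta\log p.
$$

If $w$ gives the ball no mass, then $v^\top(\int XX^\top dw+\tau I)v\lesssim\theta\log p$. By Cauchy–Schwarz, the score at $x_0$ is $\gtrsim p\log p$, a contradiction. ∎

**Lemma B.3.** *Let $p\le m\le N$. Suppose that $w$ satisfies the conclusion of Lemma B.2 and the hypotheses of Proposition B.1 with $b\prec p(p/m)^{1+a}$. Then*

$$
\int d(x,\operatorname{supp}w)^{aD}\,d\sigma\prec m^{-a}.
$$

*Proof.* Let $\rho=\alpha m^{-1/D}$ with $\alpha\ge1$, and put $V=\{x:d(x,\operatorname{supp}w)>\rho\}$. If $V$ is nonempty, then $\rho\prec p^{-1/D}$. Choose $k=\lceil m^{1/D}\alpha^{-a/(1+a)}\rceil\le n_*$. Then $k\rho\ge\alpha^{1/(1+a)}$, and in particular $k^D\succ p$.

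Since $r_*\le p(p/m)^{1+a}$, (15) and (6) give

$$
\|\mathsf K_kw'-1\|_2^2\prec(k^D/m)^{1+a}\lesssim\alpha^{-aD},\qquad \int_V|\mathsf K_kw'|\,d\sigma\lesssim\alpha^{-aD}.
$$

At every point, either $|\mathsf K_kw'|$ or $|\mathsf K_kw'-1|$ is at least $1/2$. Thus $\rho^{aD}\sigma(V)\prec m^{-a}$. Sum over the $O(\log p)$ dyadic values of $\alpha$. ∎

### B.2 Regions that the sketch avoids

**Proposition B.4.** *There are a scale $n$ with $N\le n^D\prec N$ and a union $\Omega$ of cells of $\mathcal Q_n$ such that $\sigma(\Omega)\succ1$ and $\inf_\Omega u\succ r_*$.*

*Proof.* Apply Proposition B.1 to $w^*$ with $b=0$. Since $\|u\|_1=p-\operatorname{tr}A$,

$$
\mathcal E(A)+\|u\|_1=\log\det M(w^*)\prec r_*. \tag{17}
$$

Write $u=p-\ell-g$, where $g=Y^\top(A-I)Y$, and define

$$
\|f\|_n^\sharp=\sum_{Q\in\mathcal Q_n}\sigma(Q)\sup_Q|f|.
$$

For an $n$-flat measure $\xi$, we have $\int\mathsf H_ng\,d\xi=\operatorname{tr}((A-I)M(\mathsf H_n\xi))$. Decompose $A-I$ by (14), apply Lemma A.2(a,b), and take the supremum over $\xi$. This gives

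$$
\|\mathsf H_ng\|_n^\sharp\prec\eta_n\Big(\sqrt{r_*/r}+r_*/\sqrt p\Big). \tag{18}
$$

Thus $g$ is too small to cancel the variation of $\ell$ at scales beyond $r_*$.

We choose three scales $n_*\le n_1\le n_2\le n_3$, each with $n_i^D\prec N$. By (18) and Lemma A.3, we can choose $n_1$ so that, with $\eta=\eta_{n_1}\succ r_*$,

$$
\|\mathsf H_{n_1}\ell\|_1\ge4c\eta,\qquad \|\mathsf H_{n_1}g\|_1\le c\eta,\qquad \|\mathsf H_{n_1}\ell\|_\infty\prec\eta.
$$

Consequently, for some constant $C_1$,

$$
\int_{V^c}|\mathsf H_{n_1}u|\,d\sigma\ge c\eta\qquad\text{whenever }\sigma(V)\le(\log p)^{-C_1}. \tag{19}
$$

Fix a small constant $\epsilon>0$. By (18) and Lemma A.3, choose $n_2$ with $\|\mathsf H_{n_2}u\|_{n_2}^\sharp\le\epsilon\eta$. By the gradient bound in (6), the average oscillation of $\mathsf K_{n_2}u$ over the cells of $\mathcal Q_{n_3}$ is $O((n_2/n_3)\|u\|_1)$. In view of (17), we can choose $n_3$ so that

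$$
\sum_{Q\in\mathcal Q_{n_3}}\sigma(Q)\operatorname{osc}_Qu\lesssim\epsilon\eta.
$$

Let $\Omega$ be the union of the cells on which $\inf u\ge\epsilon\eta$. Then $\int_{\Omega^c}u\,d\sigma\lesssim\epsilon\eta$.

Put $L=1+\|u\|_1/(\epsilon\eta)\prec1$, and let $V$ be the $L/n_1$-neighborhood of $\Omega$. By (6),

$$
\int_{V^c}|\mathsf H_{n_1}u|\,d\sigma\lesssim\int_{\Omega^c}u\,d\sigma+\frac{\|u\|_1}{L}\lesssim\epsilon\eta.
$$

For sufficiently small $\epsilon$, (19) forces $\sigma(V)\succ1$. Finally, $\sigma(V)\lesssim(Ln_3/n_1)^D\sigma(\Omega)\prec\sigma(\Omega)$. Take $n=n_3$. ∎

### B.3 Proof of Theorem 4.1

**Part 1.** Additional labels cannot increase $U$, so we may assume $B\le\lceil p^3/N\rceil$. Let $m=\min\{(p^aB)^{1/(1+a)},N\}$. By (4), Proposition B.1 applies to $w_B$ with $R=(\lambda/B)F^{-1}$ and

$$
b\prec p^2/B\le p(p/m)^{1+a}.
$$

Lemma B.2 also applies, since $\lambda/B\le\theta$. Lemma B.3 and (1) now give $\mathcal N(x_1,\ldots,x_B)\succ m$.

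**Part 3.** Let $w$ be a weak limit point of $(w_t)$. Its support lies in the closure of $\{x_t:t>T\}$ for every $T$. By (5), $H_t\to A^{-1}$, so $M(w)=M(w^*)$. Apply Lemmas B.2 and B.3 with $\tau=b=0$ and $m=N$. Together with (1), this proves the lower bound on $\mathcal N$.

For the upper bound, let $t\ge p^4$. By (5),

$$
\|A^{1/2}H_tA^{1/2}-I\|\lesssim\sqrt{\log p}/p.
$$

Hence $Y^\top H_t^{-1}Y=p-u+O(\sqrt{\log p})$ uniformly. Since $\min u=0$, its maximizer satisfies $u(x_{t+1})\lesssim\sqrt{\log p}$. No selection after step $p^4$ therefore lies in the set $\Omega$ of Proposition B.4.

Let $\Omega'$ be the union of the balls of radius $1/(4n)$ about the centers of the cells of $\Omega$. It has measure $\succ1$ and lies at distance at least $1/(4n)$ from $\Omega^c$. By (1), the selections after step $T$ leave average uncertainty $\succ N^{-a}$.

**Part 2.** Apply (5) at $t=p^4$. Each visit to $\Omega$ contributes $\succ r_*$ to the cumulative slack, and there are no later visits. The entire run therefore visits $\Omega$ at most $\prec p^2/r_*=p^3/N$ times.

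Choose $\rho\le1/(4n)$ with $\rho^D\succ N/p^3$, small enough that the balls of radius $\rho$ about these visits cover at most half of $\Omega'$. The remainder has measure $\succ1$ and lies at distance at least $\rho$ from every selection. By (1),

$$
\int U_{(x_1,x_2,\ldots)}\,d\sigma\succ(p^3/N)^{-a}.
$$

Only finitely many high-probability events were used, so all three parts hold simultaneously with probability at least $1-1/p$. ∎
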